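\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\AS}{\mathit{AS}}
\newcommand{\eneg}{\mathbf{not}\,}
\newcommand{\SigmaP}[1]{\ensuremath{\Sigma^{P}_{#1}}}
\newcommand{\PiP}[1]{\ensuremath{\Pi^{P}_{#1}}}

\title{A Short Proof that Uniform CWV-Equivalence of\\
Ground Epistemic Logic Programs is \PiP{3}-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Epistemic Logic Programs (ELPs) are answer set programs whose rules can refer
to a whole collection of answer sets. Two ELPs are uniformly CWV-equivalent if
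they have the same candidate world views whichever facts are added to both.
Faber, Morak, and Woltran showed that deciding this is \PiP{3}-complete for
ground programs under the semantics of Shen and Eiter. We give a short,
self-contained proof of their theorem. The lower bound takes a positive program
with three kinds of rules, puts one and the same epistemic literal into every
rule body, and asks whether a single constraint is redundant. The candidate
world views can then be written down explicitly for every set of facts. It
follows that one epistemic literal suffices for \PiP{3}-hardness, also when
world views are compared instead of candidate world views.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Epistemic Logic Programs (ELPs) go back to \citet{Gelfond91}, who equipped
Answer Set Programming (ASP) with operators that inspect several answer sets at
once. We work throughout with ground programs and the semantics of
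\citet{ShenE16}. There, the epistemic literal $\eneg \ell$ says that $\ell$
fails in some answer set. A program is evaluated by guessing which epistemic
literals hold, computing the answer sets under that guess, and checking that
they confirm it. The confirmed collections of answer sets are the
\emph{candidate world views} (CWVs), and those with a maximal guess are the
\emph{world views} (WVs).

When a program receives its input as facts, it can be exchanged for another one
provided that the two agree on every input. This relation is called
\emph{uniform equivalence}. For disjunctive ASP it is \PiP{2}-complete
\citep{EiterF03}. \citet{FaberMW19} carried the notion over to ELPs, in one
version for CWVs and one for WVs, and showed that the first is
\PiP{3}-complete and the second \PiP{3}-hard.

Theirs is the only earlier proof that we know of. Its lower bound adapts the
reduction from quantified Boolean formulas (QBFs)
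$\exists X \forall Y \exists Z\,\Psi$ by which \citet{ShenE16} prove that world
view existence is \SigmaP{3}-hard, and it relies on the correctness of that
reduction. The assignment to $X$ is chosen by the epistemic guess, and added
facts are a disturbance against which the encoding must be protected. This
takes twelve kinds of rules, $2|X|+2|Y|+2$ epistemic literals, a normalized
QBF, and a case analysis of the atoms that may be added.

We let the added facts choose the assignment to $X$, since uniform equivalence
quantifies over them in any case. What is left of the QBF says that an atom $s$
belongs to no minimal model of a positive program. One epistemic literal,
$\eneg \neg s$, can test this. When the same literal is also placed in every
rule body, the program switches itself off whenever no minimal model contains
$s$, and the input is returned as the only answer set. An ordinary constraint
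can then detect whether the input has interfered with $Y$.

Several ingredients come from earlier work. The positive program is a variant
of the saturation encodings of \citet{EiterG93,EiterG95}. Added facts serve as
the outermost quantifier in the \PiP{3}-hardness proof for super-coherence of
ASP programs by \citet{AlvianoFW14}; see also \citet{OetschTW07} on uniform
equivalence with projection. An epistemic literal that rules out saturated
answer sets occurs in the reductions of \citet{Truszczynski11} and
\citet{ShenE16}. Our upper bound is the guess-and-check argument of
\citet{FaberMW19}, with its two cases merged and its oracle calls spelled out.

\paragraph{Contributions.} This paper offers the following.
\begin{itemize}
  \item We give a direct proof that uniform CWV-equivalence of ground ELPs is
    \PiP{3}-complete. The only result it imports is the \SigmaP{3}-completeness
    of QBFs with three quantifier blocks.
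  \item The proof shows that \PiP{3}-hardness, for both CWVs and WVs, already
    holds for disjunctive programs that have just one epistemic literal
    (occurring in many rules) and differ in just one constraint.
\end{itemize}

\paragraph{Organization.} Section~\ref{sec:preliminaries} fixes the
definitions. Section~\ref{sec:complexity} contains the proof, an example, and
the consequence for WVs. Section~\ref{sec:conclusions} closes with some
remarks.

\section{Preliminaries}\label{sec:preliminaries}

\paragraph{Answer Set Programming (ASP).} Let $\calA$ be a finite set of atoms.
A \emph{literal} is an atom $a$ or its default negation $\neg a$. A \emph{logic
program} $P$ is a finite set of rules
\[
  a_1 \vee \dots \vee a_k \gets L_1, \dots, L_m \qquad (k, m \geq 0),
\]
where the $a_i$ are atoms and each body element $L_j$ has the form $a$,
$\neg a$, or $\neg\neg a$. An empty head is written $\bot$, and the rule is then
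a \emph{constraint}. A program without $\neg$ is \emph{positive}. We identify a
set $D$ of atoms with the set of \emph{facts} $\{ a \gets{} \mid a \in D \}$.
An \emph{interpretation} is a set $M \subseteq \calA$, and it is a \emph{model}
of $P$ if it satisfies all rules, read as classical implications. Minimality of
models refers to set inclusion.

The \emph{GL-reduct} $P^M$ arises by deleting each rule with a body element
$\neg a$ or $\neg\neg a$ that is false in $M$, and erasing all negated elements
from the other rules. We call $M$ an \emph{answer set} of $P$, written
$M \in \AS(P)$, if $M$ is a minimal model of $P^M$
\citep{GelfondL91,LifschitzTT99}.

Three properties are immediate from this definition. The answer sets of a
positive program are its minimal models. Testing $M \in \AS(P)$ is in coNP.
Finally, adding a constraint $\bot \gets \neg a_1, \dots, \neg a_n$ discards the
answer sets that contain no $a_i$, and has no other effect.

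\paragraph{Epistemic Logic Programs.} An \emph{epistemic literal} has the form
$\eneg \ell$ for a literal $\ell$. A (ground) \emph{ELP}
$\Pi = (\calA, \calE, \calR)$ consists of atoms $\calA$, epistemic literals
$\calE$ over $\calA$, and a finite set $\calR$ of rules. Heads are as above, and
each body element is a literal, a member of $\calE$, or the default negation of
a member of $\calE$.

A \emph{guess} is a set $\Phi \subseteq \calE$. The \emph{epistemic reduct}
$\Pi^\Phi$ is the logic program obtained by writing $\top$ for each
$\eneg \ell \in \Phi$ and $\neg \ell$ for each
$\eneg \ell \in \calE \setminus \Phi$. Here rules containing $\neg\top$ are
deleted, $\top$ is dropped from bodies, and $\neg\neg\neg a$ is read as
$\neg a$.

\begin{definition}[\citealp{ShenE16}]\label{def:cwv}
  A set $\calM$ of interpretations is \emph{$\Phi$-compatible} if
  $\calM \neq \emptyset$ and
  \[
    \Phi = \{ \eneg \ell \in \calE \mid
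      \ell \text{ is false in some } M \in \calM \}.
  \]
  If $\AS(\Pi^\Phi)$ is $\Phi$-compatible, it is a \emph{candidate world view}
  (CWV) of $\Pi$ with guess $\Phi$. It is a \emph{world view} (WV) if, in
  addition, no CWV of $\Pi$ has a guess $\Phi' \supsetneq \Phi$.
\end{definition}

Observe that a set of interpretations is compatible with at most one guess.

\paragraph{Uniform Equivalence for ELPs.} We write $\Pi \cup D$ for the ELP
$\Pi$ with the facts $D$ added to its rules.

\begin{definition}[\citealp{FaberMW19}]\label{def:ue}
  ELPs $\Pi_1$ and $\Pi_2$ are \emph{uniformly CWV-equivalent} if
  $\Pi_1 \cup D$ and $\Pi_2 \cup D$ have the same CWVs for every set $D$ of
  facts. \emph{Uniform WV-equivalence} is defined in the same way with WVs.
\end{definition}

As in that paper, the two programs share $\calA$ and $\calE$. For CWVs this is
no restriction: unused atoms occur in no answer set, and an unused epistemic
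literal changes no reduct and can always be guessed correctly. It also suffices
to consider $D \subseteq \calA$, because a fact outside $\calA$ is merely added
to every answer set of every reduct and does not affect compatibility.

\paragraph{Quantified Boolean Formulas.} It is \SigmaP{3}-complete to decide
whether a closed formula $\exists X \forall Y \exists Z\,\Psi$, with $\Psi$ in
conjunctive normal form, is true \citep{Stockmeyer76,Wrathall76}. Adding a dummy
variable if necessary, we take $Y \neq \emptyset$. An assignment is identified
with the set of variables that it makes true.

\section{Complexity of Uniform Equivalence}\label{sec:complexity}

We can now prove the theorem. Its first sentence is the result of
\citet[Section~4]{FaberMW19}, and the second comes with our reduction.

\begin{theorem}\label{thm:cwv}
  Uniform CWV-equivalence of ground ELPs is \PiP{3}-complete. Hardness holds
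  even if $|\calE| = 1$ and the second program consists of the first together
  with one constraint.
\end{theorem}

\begin{proof}
We show that non-equivalence is \SigmaP{3}-complete.

\medskip\noindent\textbf{Upper Bound.}
For facts $D$ and a guess $\Phi$, let $\calM_i = \AS((\Pi_i \cup D)^\Phi)$. If
$\calM_i$ is $\Phi$-compatible, then it is compatible with no other guess, so it
is a CWV of both programs exactly when $\calM_1 = \calM_2$. Hence $\Pi_1$ and
$\Pi_2$ fail to be uniformly CWV-equivalent iff, for some $D \subseteq \calA$,
$\Phi \subseteq \calE$, and $i \in \{1,2\}$, the set $\calM_i$ is
$\Phi$-compatible and $\calM_1 \neq \calM_2$.

Choose $D$, $\Phi$, and $i$ nondeterministically. To check the condition, ask
whether some interpretation lies in $\calM_i$; whether some interpretation lies
in exactly one of $\calM_1$ and $\calM_2$; and, for each
$\eneg \ell \in \calE$, whether some interpretation in $\calM_i$ falsifies
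$\ell$. Since answer set checking is in coNP, these are $|\calE| + 2$ queries to
a \SigmaP{2} oracle. Thus non-equivalence is in \SigmaP{3}.

\medskip\noindent\textbf{Lower Bound.}
Given $F = \exists X \forall Y \exists Z\,\Psi$ with $Y = \{y_1, \dots, y_n\}$,
take new atoms $s, \overline{y}_1, \dots, \overline{y}_n$. Put
$W = \{ y, \overline{y} \mid y \in Y \}$ and
$\calA = X \cup W \cup Z \cup \{s\}$. Let $P$ be the positive program
\begin{align}
  y \vee \overline{y} &\gets
    && \text{for each } y \in Y, \label{r:guess}\\
  z &\gets s
    && \text{for each } z \in Z, \label{r:saturate}\\
  s \vee a_1 \vee \dots \vee a_k &\gets b_1, \dots, b_m
    && \text{for each clause }
    \textstyle\bigvee_{i=1}^{k} a_i \vee \bigvee_{j=1}^{m} \neg b_j
    \text{ of } \Psi. \label{r:clause}
\end{align}
An interpretation with $s$ satisfies (\ref{r:saturate}) and (\ref{r:clause}) iff
it includes $Z$. An interpretation without $s$ satisfies them iff it satisfies
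$\Psi$.

Let $\calE = \{ \eneg \neg s \}$. The ELP $\Pi_1$ is obtained by adding
$\eneg \neg s$ to the body of every rule of $P$. The ELP $\Pi_2$ is $\Pi_1$
together with the constraint
\begin{equation}\label{r:constraint}
  \bot \gets \neg y_1, \neg \overline{y}_1, \dots,
             \neg y_n, \neg \overline{y}_n .
\end{equation}
Both are computable from $F$ in polynomial time. Call a set
$D \subseteq \calA$ \emph{critical} if $D \cap W = \emptyset$ and no minimal
model of $P \cup D$ contains $s$. We prove two claims:
\begin{enumerate}
  \item[(a)] $\Pi_1 \cup D$ and $\Pi_2 \cup D$ differ in their CWVs iff $D$ is
    critical;
  \item[(b)] a critical set exists iff $F$ is true.
\end{enumerate}

\noindent\emph{Proof of (a).}
Let $\calM$ be the set of minimal models of $P \cup D$. It is nonempty because
$\calA$ is a model. Under the guess $\calE$, the epistemic reduct of
$\Pi_1 \cup D$ is $P \cup D$. Under the guess $\emptyset$, every rule of $P$
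acquires the body element $\neg\neg s$, so the GL-reduct for an interpretation
$M$ is $P \cup D$ if $s \in M$, and just $D$ if $s \notin M$. Therefore
\begin{align*}
  \AS((\Pi_1 \cup D)^{\calE}) &= \calM,\\
  \AS((\Pi_1 \cup D)^{\emptyset}) &= \{ M \in \calM \mid s \in M \}
     \cup \{ D \mid s \notin D \}.
\end{align*}
Every member of $\calM$ meets $W$, by (\ref{r:guess}). So the only answer set
that (\ref{r:constraint}) can discard is $D$, under the guess $\emptyset$, and
it does so iff $D \cap W = \emptyset$.

A nonempty set of interpretations is $\calE$-compatible if some member contains
$s$, and $\emptyset$-compatible otherwise. Hence, if some member of $\calM$
contains $s$, then for both programs the guess $\calE$ succeeds and the guess
$\emptyset$ fails. If no member does, the guess $\calE$ fails for both programs.
In that case $s \notin D$, since $\calM \neq \emptyset$, and so
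$\AS((\Pi_1 \cup D)^{\emptyset}) = \{D\}$. The complete list of CWVs is thus as
follows, which proves~(a).
\begin{center}
\begin{tabular}{lcc}
  \toprule
  & $\Pi_1 \cup D$ & $\Pi_2 \cup D$\\
  \midrule
  some member of $\calM$ contains $s$ & $\calM$ & $\calM$\\
  no member contains $s$, and $D \cap W \neq \emptyset$ & $\{D\}$ & $\{D\}$\\
  no member contains $s$, and $D \cap W = \emptyset$ & $\{D\}$ & no CWV\\
  \bottomrule
\end{tabular}
\end{center}

\noindent\emph{Proof of (b).}
Suppose that $F$ is true, and let $D \subseteq X$ be an assignment under which
$\forall Y \exists Z\,\Psi$ holds. Let $M$ be a model of $P \cup D$ with
$s \in M$, so that $Z \subseteq M$. Choose $K \subseteq Z$ such that
$D \cup (M \cap Y) \cup K$ satisfies $\Psi$. Then $D \cup (M \cap W) \cup K$ is
a model of $P \cup D$ contained in $M \setminus \{s\}$. So $M$ is not minimal,
and $D$ is critical.

Conversely, let $D$ be critical, and let $J \subseteq Y$ be arbitrary. The set
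\[
  M = D \cup J \cup \{ \overline{y} \mid y \in Y \setminus J \}
      \cup Z \cup \{s\}
\]
is a model of $P \cup D$. Take a minimal model $N \subseteq M$ of $P \cup D$.
As $D$ is critical, $s \notin N$, and hence $N$ satisfies $\Psi$. From
$D \subseteq N \subseteq M$ we get $N \cap X = D \cap X$. Since
$D \cap W = \emptyset$, the set $M$ contains exactly one atom of each pair
$y, \overline{y}$, and $N$ must retain it by (\ref{r:guess}). So $N \cap Y = J$.
For every $J \subseteq Y$, then, the assignment $(D \cap X) \cup J$ to
$X \cup Y$ extends to a model of $\Psi$. This means that $F$ is true.

\medskip
By (a) and (b), $F$ is true iff $\Pi_1$ and $\Pi_2$ are not uniformly
CWV-equivalent.
\end{proof}

A small formula illustrates all three rows of the table.

\begin{example}
  Let $F = \exists x \forall y \exists z\,
  ((x \vee y \vee z) \wedge (y \vee \neg z))$, whose only witness sets $x$ to
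  true. Then $P$ consists of
  \[
    y \vee \overline{y} \gets{}, \qquad z \gets s, \qquad
    s \vee x \vee y \vee z \gets{}, \qquad s \vee y \gets z.
  \]
  For $D = \emptyset$, the minimal models are $\{y\}$, $\{x, \overline{y}\}$,
  and $\{\overline{y}, z, s\}$. The last of them records that no value of $z$
  works when $x$ and $y$ are false, and together they form the CWV of both
  programs. For $D = \{y\}$, no minimal model contains $s$, but only because
  the input has fixed the universal variable. Such an input satisfies
  (\ref{r:constraint}), and both programs have the CWV $\{\{y\}\}$. The set
  $D = \{x\}$ is critical, with minimal models $\{x,y\}$ and
  $\{x,\overline{y}\}$. Here $\Pi_1 \cup D$ has the CWV $\{\{x\}\}$, while
  $\Pi_2 \cup D$ has none.
\end{example}

The table also yields the lower bound of \citet{FaberMW19} for world views.

\begin{theorem}\label{thm:wv}
  Uniform WV-equivalence of ground ELPs is \PiP{3}-hard, even under the
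  restrictions stated in Theorem~\ref{thm:cwv}.
\end{theorem}

\begin{proof}
  In the reduction above, each $\Pi_i \cup D$ has at most one CWV. Its WVs are
  therefore exactly its CWVs.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have derived the \PiP{3}-completeness of uniform CWV-equivalence for ground
ELPs directly from the definitions and the complexity of QBFs. In the
reduction, the added facts supply the first quantifier, the literal
$\eneg \neg s$ the second, and minimality of models the third. The hardness of
world view existence plays no part; indeed, $\Pi_1 \cup D$ has exactly one world
view for every $D$.

The number of epistemic literals cannot be lowered further unless the
polynomial hierarchy collapses. For $\calE = \emptyset$, both notions amount to
uniform equivalence of disjunctive logic programs, which is in \PiP{2}
\citep{EiterF03}. For uniform WV-equivalence we have, like \citet{FaberMW19},
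proved only the lower bound, and its exact complexity is a natural subject for
further work.

\end{document}
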